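# DYNAMIC $b$-MATCHINGS IN EVERY DIMENSION AND OVER AMENABLE GROUPS

Claude

*Autonomous unpublished manuscript*

## Abstract

Orlin showed that a matching of maximum average weight in a graph that is periodic in one direction can be found in polynomial time, and he conjectured that his rounding method extends to $b$-matchings. We solve the weighted $b$-matching problem on $\mathbb Z^k$-periodic graphs, bipartite or not, in strongly polynomial time, with $k$ part of the input. The solution is explicit, its period is a power of two, and each of its entries is within 1 of an optimal stationary fractional solution. Rounding every entry to its floor or ceiling does not always suffice.

More generally, let a countable amenable group act on a graph with finitely many orbits of vertices and edges and with finite vertex stabilizers. We describe the polytope of long run edge frequencies of $b$-matchings. Given an oracle for orders of subgroups, we optimize over this polytope in time polynomial in the size of the quotient data and in the logarithm of a bound on the orders of finite subgroups. For finitely generated abelian groups and for finite permutation groups this gives the optimal value and optimal edge frequencies in polynomial time, although the graph may be infinite or exponentially large.

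## 1. Introduction

A dynamic graph consists of one copy of a finite graph for each integer period, with edges allowed to join different periods. Orlin [1983a and b] proved that a matching of maximum average weight in such a graph is induced by a half-integral solution on the finite graph, called a Q-matching, which can be found in polynomial time. His theorem has two restrictions: the periods form the group $\mathbb Z$, and every vertex has capacity one. He conjectured that the second can be removed by a similar rounding method.

For other groups, the closest results known to us concern perfect matchings of bipartite graphs. Fricke [2016] showed that if an amenable group acts freely on a bipartite graph, preserving the two sides, then the existence of a perfect matching passes to the quotient. The MIT–ULB CompGeom Group [2025] gave a polynomial algorithm for bipartite perfect matching in $\mathbb Z^k$-periodic graphs. Their table of known results lists weighted matching in dimension one only, and they show that the related three-dimensional matching problem is undecidable on $\mathbb Z^2$-periodic instances.

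We remove both of Orlin's restrictions, for weighted nonbipartite graphs.

* For every countable amenable group, the maximum average weight of a $b$-matching is the value of an explicit finite linear program (Theorem 1).
* This program can be solved in polynomial time if orders of subgroups can be computed in polynomial time and finite subgroups have at most exponential order (Theorem 2). This covers finitely generated abelian groups and finite permutation groups. The output is the optimal value and the frequency with which each edge is used.
* For $\mathbb Z^k$, a strongly polynomial algorithm produces an explicit periodic optimal $b$-matching by rounding (Theorem 3). This confirms Orlin's conjecture, provided that rounding may change an entry by as much as 1. An example shows that the proviso is needed.

The main difficulty is in Theorem 2. When the group has elements of odd order, optimal frequencies need not be half-integral, and a violated constraint may belong to any of a great many subgroups. We show how to find the right subgroup one generator at a time.

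## 2. Dynamic Graphs over a Group

Let $\Gamma$ be a countable group. Let $G=(V,E)$ be a finite directed graph with $n$ vertices and $m$ edges. We permit loops and parallel edges, and we discard isolated vertices. Each edge $e$ has a real weight $w_e$ and a *distance* $d(e)\in\Gamma$. Each vertex $v$ has an integer capacity $b_v\ge0$ and a finite subgroup $\Gamma_v\le\Gamma$.

The *dynamic graph* $G^\Gamma$ has vertices $v^g$ for $v\in V$ and $g\in\Gamma$, where $v^g=v^h$ exactly when $g\Gamma_v=h\Gamma_v$. For each $e=(u,v)\in E$ and each $g\in\Gamma$ it has a separate edge $e^g$, with tail $u^g$ and head $v^{g\,d(e)}$. These *copies* inherit the capacities and weights of $G$. An element $h\in\Gamma$ acts by the *translation* $v^g\mapsto v^{hg}$, $e^g\mapsto e^{hg}$. Directions are ignored in walks and matchings.

For $\Gamma=\mathbb Z^k$ all the $\Gamma_v$ are trivial, and $k=1$ is Orlin's model. The groups $\Gamma_v$ allow symmetries with fixed points. Any graph on which $\Gamma$ acts with finitely many orbits of vertices and edges, and with finite vertex stabilizers, has the form $G^\Gamma$ up to multiplicities of edges: take one representative of each orbit. Multiplicities do not affect the problem below.

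Connectivity, cycles and spanning trees in $\mathbb Z^k$-periodic graphs have been studied by Iwano and Steiglitz [1987] and Cohen and Megiddo [1991], among others. The MIT–ULB CompGeom Group [2025] gives a recent account.

### Dynamic $b$-Matchings

For a vector $x$ on the edges of a graph, $\deg_x(v)$ is the sum of its entries at $v$, with loops counted twice. A *$b$-matching* of $G^\Gamma$ is a nonnegative integer vector $\xi$ on its edges such that $\deg_\xi(v^g)\le b_v$ for all $v$ and $g$.

A *Følner sequence* is a sequence of finite nonempty sets $F_t\subseteq\Gamma$ such that $|F_tg\,\triangle\,F_t|/|F_t|\to0$ for every $g$. The group is *amenable* if it has such a sequence. Examples are $F_t=\{-t,\dots,t\}^k$ in $\mathbb Z^k$, and $F_t=\Gamma$ in a finite group. Define $\xi_t\in\mathbb R^E$ by

$$\xi_t(e)=|F_t|^{-1}\sum_{g\in F_t}\xi(e^g).$$

We say that $\xi$ has *frequency* $x$ if $\xi_t\to x$ along every Follower sequence of this kind, that is, along every Følner sequence. We call $\xi$ *average weight optimal* if $\liminf_t\,(w\xi_t-w\xi'_t)\ge0$ for every $b$-matching $\xi'$ and every Følner sequence. It is *periodic* if it is invariant under a subgroup of finite index.

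## 3. The Polytope of Frequencies

### The Group of a Subgraph

Let $H$ be a connected subgraph of $G$. Let $H^\Gamma$ consist of all copies of its vertices and edges, let $C$ be a component of $H^\Gamma$, and put $\Gamma_H=\{h: hC=C\}$.

**Lemma 1.** *All components of $H^\Gamma$ are translates of $C$. The component $C$ is finite if and only if $\Gamma_H$ is finite. In that case $C$ contains $|\Gamma_H|$ copies of each edge of $H$ and $|\Gamma_H|/|\Gamma_v|$ copies of each vertex $v$ of $H$.*

*Proof.* If $v$ is an end of $e$, then every copy of $v$ meets a copy of $e$. Hence each component contains a copy of every vertex and edge of $H$. Translations permute the components, and so they permute them transitively. A translation that takes one vertex or edge of $C$ into $C$ belongs to $\Gamma_H$. Thus the copies in $C$ of a given vertex or edge form one $\Gamma_H$-orbit. The stabilizer of $e^g$ is trivial, and that of $v^g$ is $g\Gamma_vg^{-1}$. ∎

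When $\Gamma_H$ is finite, the total capacity of $C$ is

$$B(H)=\sum_{v\in V(H)}b_v\,|\Gamma_H|/|\Gamma_v| .$$

Let $P$ be the polytope of all $x\in\mathbb R^E$ such that

$$x_e\ge0\qquad\text{for all }e\in E,\tag{3.1a}$$

$$|\Gamma_v|\deg_x(v)\le b_v\qquad\text{for all }v\in V,\tag{3.1b}$$

$$|\Gamma_H|\sum_{e\in E(H)}x_e\le\lfloor B(H)/2\rfloor\qquad\text{for all connected }H\text{ with }\Gamma_H\text{ finite}.\tag{3.1c}$$

If $B(H)$ is even, then (3.1c) follows from the other constraints.

For $\Gamma=\mathbb Z^k$, the distance of a walk is the sum of the distances of its edges, with a minus sign for backward edges. A closed walk is *neutral* if its distance is zero and *aneutral* otherwise. Here $\Gamma_H$ is the group of distances of closed walks in $H$. It is finite exactly when every circuit of $H$ is neutral, and then it is trivial. So for $\Gamma=\mathbb Z$ and $b\equiv1$ we recover Orlin's neutral subgraph constraints.

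### Odd Sets

Fix $x$ satisfying (3.1a) and (3.1b), and give every copy of $e$ the value $\hat x(e^g)=x_e$. To record slack, add at each $v\in V$ a *half-edge*, whose only end is $v$, with $x$-value $b_v/|\Gamma_v|-\deg_x(v)$. For each $g\in\Gamma$ it has a copy at $v^g$. Let $E^+$ be the set of edges and half-edges of $G$.

All sets of vertices of $G^\Gamma$ considered below are finite. For such a set $A$, let $b(A)$ be its total capacity, and call $A$ *odd* or *even* according to the parity of $b(A)$. Let $\gamma(A)$ be the set of edges with both ends in $A$. Let $\delta(A)$ be the set of edges and half-edges with exactly one end in $A$, and put $f(A)=\hat x(\delta(A))$. Then

$$2\hat x(\gamma(A))+f(A)=b(A).\tag{3.2}$$

The function $f$ is invariant under translations. Being a cut function, it satisfies

$$f(A)+f(A')\ge f(A\cap A')+f(A\cup A'),\tag{3.3}$$

$$f(A)+f(A')\ge f(A\setminus A')+f(A'\setminus A).\tag{3.4}$$

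Its values are nonnegative integer combinations of finitely many nonnegative numbers. Therefore, if odd sets exist, $f$ attains a minimum $\mu$ on them. An inclusion-minimal odd set with $f=\mu$ is called *critical*.

**Lemma 2.** *Distinct critical sets are disjoint. In particular, if $S$ is critical and $hS$ meets $S$, then $hS=S$.*

*Proof.* Let critical sets $S$ and $S'$ meet. If $S\cap S'$ is even, then $S\setminus S'$ and $S'\setminus S$ are odd. By (3.4) we get $f(S\setminus S')=\mu$, contrary to minimality. So $S\cap S'$ and $S\cup S'$ are odd. By (3.3) we get $f(S\cap S')=\mu$, and hence $S=S'$. ∎

**Lemma 3.** *A vector $x$ satisfying (3.1a) and (3.1b) lies in $P$ if and only if $f(A)\ge1$ for every odd set $A$.*

*Proof.* If $f\ge1$ on odd sets, apply (3.2) to the vertex set of a component of $H^\Gamma$. By Lemma 1 this gives (3.1c).

Otherwise let $S$ be critical, with $f(S)<1$. The subgraph $C$ induced by $S$ is connected, since one of its components is odd and has no larger value of $f$. Let $H$ be the image of $C$ in $G$.

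Suppose that a copy of $e\in E(H)$ has its tail in $S$. It is the translate, by some $h$, of a copy of $e$ in $C$. Then $hS$ meets $S$, so $hS=S$, and the given copy lies in $C$. The same holds for heads. Thus $C$ is a component of $H^\Gamma$, and

$$|\Gamma_H|\sum_{e\in E(H)}x_e=\frac{B(H)-f(S)}2>\frac{B(H)-1}2 .$$

Since $B(H)=b(S)$ is odd, (3.1c) fails. ∎

### Realizing a Vertex of the Polytope

We use the $b$-matching polytope theorem (Edmonds [1965], Edmonds and Johnson [1970]; see Schrijver [2003, Chapter 31]). In a finite graph, with loops allowed, the convex hull of the $b$-matchings is given by nonnegativity, the degree constraints, and $x(\gamma(A))\le(b(A)-1)/2$ for all odd $A$.

**Theorem 1.** *Let $\Gamma$ be a countable amenable group.*

1. *For every $b$-matching $\xi$ and every Følner sequence, all limit points of $(\xi_t)$ lie in $P$.*
2. *Every vertex of $P$ is the frequency of a $b$-matching.*

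*Consequently an average weight optimal $b$-matching exists, and its average weight is $\max\{wx:x\in P\}$.*

*Proof.* Every $b$-matching satisfies three kinds of *local inequalities*: nonnegativity on an edge, the degree constraint at a vertex, and $\xi(E(C))\le\lfloor B(H)/2\rfloor$ for a finite component $C$ of some $H^\Gamma$. Each has the form $\sum_ja_j\,\xi(e_j^{g_j})\le c$ with finitely many terms. Erasing the superscripts gives precisely the inequalities (3.1).

Average the translates of a local inequality over $h\in F_t$. Since $\xi$ is bounded, the Følner property shows that the left side becomes $\sum_ja_j\,\xi_t(e_j)+o(1)$. This proves (1). It also shows that if all the translates are tight for $\xi$, then the corresponding inequality of (3.1) is tight at every limit point.

Now let $x$ be a vertex of $P$, and let $A_1\subseteq A_2\subseteq\cdots$ be finite sets exhausting the vertices of $G^\Gamma$. By Lemma 3, (3.2) and the polytope theorem, the restriction of $\hat x$ to $\gamma(A_i)$ is a convex combination of $b$-matchings. Choose one with a positive coefficient and extend it by zero, obtaining $\eta_i$. Any local inequality that is tight for $\hat x$ and involves only edges of $\gamma(A_i)$ is tight for $\eta_i$.

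A subsequence of the $\eta_i$ converges edge by edge to a $b$-matching $\xi$. Every local inequality that is tight for $\hat x$ is tight for $\xi$. Hence each limit point of $(\xi_t)$ satisfies with equality all constraints of (3.1) that are tight at $x$. These equations determine $x$, so $\xi_t\to x$. ∎

**Corollary 1.** *If $\Gamma$ is an amenable subgroup of some $GL_q(\mathbb Z)$, then every vertex of $P$ is the frequency of a periodic $b$-matching. This applies to finitely generated abelian groups and to crystallographic groups.*

*Proof.* Let $\Delta_j$ be the kernel in $\Gamma$ of reduction modulo $2^j$. These normal subgroups have finite index and trivial intersection, and $\Delta_1/\Delta_j$ is a 2-group. For large $j$, each $\Gamma_v$ and each finite $\Gamma_H$ embeds in $\Gamma/\Delta_j$. If $\Gamma_H$ is infinite, the order of its image tends to infinity while the odd part of that order stays fixed. So for large $j$ this order is an even multiple of $|\Gamma_v|$ for every $v\in V(H)$.

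Fix such a $j$, and map all distances and vertex groups to $\Gamma/\Delta_j$. The new dynamic graph is the quotient of $G^\Gamma$ by $\Delta_j$, and the new group of $H$ is the image of $\Gamma_H$. Thus (3.1) gains only constraints with $B(H)$ even, and $P$ is unchanged.

Apply Theorem 1 to the finite group, and pull the solution back to $G^\Gamma$. Degrees are preserved because the $\Gamma_v$ embed. Frequencies are preserved because Følner sets are asymptotically equally divided among the cosets of $\Delta_j$. ∎

## 4. Minimum Odd Cuts Can Be Found from the Quotient

In algorithmic statements the weights are rational and all numbers are written in binary. The input lists the elements $d(e)$ and generators of each $\Gamma_v$. An *order oracle* takes finitely many words in these elements and returns the order, possibly infinite, of the subgroup they generate. It also tests membership in a finite subgroup $\Lambda$, since $g\in\Lambda$ exactly when $|\langle\Lambda,g\rangle|=|\Lambda|$. We assume that we are given $\beta$ such that every finite subgroup has order at most $2^\beta$. In this section "polynomial" means polynomial in the input length and $\beta$.

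Fix a rational $x$ satisfying (3.1a) and (3.1b). By Lemma 3, to test whether $x\in P$ we must minimize $f$ over odd sets. We shall find a critical set by building up its stabilizer. Put $M=|E^+|=m+n$.

### Isolating an Orbit

Fix a root $r\in V$ and a finite subgroup $\Lambda\supseteq\Gamma_r$, given by generators. A set $A$ is *$\Lambda$-isolating* if $\{g:r^g\in A\}=\Lambda$. An *escape* is a walk $W$ in $G^\Gamma$ that starts at $r^1$ and is of one of two kinds.

* It ends by traversing a half-edge. It is then called *open*, and we put $\pi(W)=1$.
* It ends at $r^g$ with $g\notin\Lambda$. We then call one such $g$ its *label*, and we put $\pi(W)=2$.

Let $\chi_W(e)$ be the number of times $W$ traverses copies of $e\in E^+$. A *packing* gives weights $\alpha_W\ge0$ to finitely many escapes so that $\sum_W\alpha_W\chi_W(e)\le x_e$ for all $e\in E^+$. Its *value* is $\sum_W\pi(W)\alpha_W$.

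**Lemma 4.** *Let $\alpha$ be a packing, let $\Lambda'\supseteq\Lambda$ be a finite subgroup, and let $A$ be $\Lambda'$-isolating. Then*

$$f(A)\ge|\Lambda'|\sum\pi(W)\alpha_W,$$

*where the sum is over the escapes that are open or have a label outside $\Lambda'$.*

*Proof.* Give weight $\alpha_W$ to the translate $hW$ for every $h\in\Gamma$. Exactly one translation takes a given copy of $e$ to another given copy. So the total load on each copy of $e$ is $\sum_W\alpha_W\chi_W(e)\le x_e$.

If $W$ is open and $h\in\Lambda'$, then $hW$ starts in $A$ and must use $\delta(A)$. If $W$ has label $g\notin\Lambda'$, then $hW$ has exactly one end in $A$ for each $h$ in the two disjoint sets $\Lambda'$ and $\Lambda'g^{-1}$. Adding the loads on $\delta(A)$ gives the bound. ∎

The dual of the problem of finding a packing of maximum value is

$$\rho=\min\Big\{\sum_{e\in E^+}x_ey_e:\ y\ge0,\ \ \sum_{e\in E^+}\chi_W(e)y_e\ge\pi(W)\text{ for all escapes }W\Big\}.\tag{4.1}$$

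This is a version, with edge capacities and a subgroup, of the relaxations for group-labelled and biased graphs used by Iwata, Wahlström and Yoshida [2016] and by Lee and Wahlström [2016].

**Lemma 5.** *In polynomial time one can find a packing of value $\rho$ that uses at most $M$ escapes, a set $U\subseteq V$, and elements $g_v$ for $v\in U$, with the following properties. Each orbit $O_v=\{v^h:h\in\Lambda g_v\}$ has $|\Lambda|/|\Gamma_v|$ elements, and $A=\bigcup_{v\in U}O_v$ is $\Lambda$-isolating with $f(A)=|\Lambda|\rho$. One can also minimize $f$ in polynomial time over the odd unions of these orbits, if there are any.*

*Proof.* We first solve the separation problem for (4.1). Given lengths $y\ge0$, let $\tau(v)$ be the length of a shortest path from $r$ to $v$ in $G$, or $\infty$ if there is none. Fix a shortest path tree, and let $g_v$ be the product of the elements $d(e)^{\pm1}$ along its path to $v$. This path lifts to a path from $r^1$ to $v^{g_v}$, and $g_r=1$. We claim that $y$ is feasible exactly when the following conditions hold.

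(i) If $\tau(v)<1$, then $g_v\Gamma_vg_v^{-1}\subseteq\Lambda$.

(ii) If $e=(u,v)$ and $\tau(u)+y_e+\tau(v)<2$, then $g_u\,d(e)\,g_v^{-1}\in\Lambda$.

(iii) If $e$ is the half-edge at $v$, then $\tau(v)+y_e\ge1$.

A failure of (iii) gives an open escape of length less than 1. If (ii) fails, put $g=g_ud(e)g_v^{-1}$. Follow the lifted path to $u^{g_u}$, then the edge $e^{g_u}$, and then, backwards, the translate by $g$ of the lifted path to $v^{g_v}$. This is an escape with label $g$ and length less than 2. If (i) fails, do the same without the middle edge, taking $g=g_vag_v^{-1}\notin\Lambda$ for a suitable generator $a$ of $\Gamma_v$.

Conversely, suppose that all three conditions hold. By (iii), open escapes have length at least 1. For $\tau(v)<1$ define $O_v$ as in the statement. By (i) we have $\Lambda g_v\Gamma_v=\Lambda g_v$. So $v^h\in O_v$ if and only if $h\in\Lambda g_v$, and $|O_v|=|\Lambda|/|\Gamma_v|$. Hence exactly $|\Lambda|$ copies of an edge with tail $v$ have their tail in $O_v$, and likewise for heads and half-edges.

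Call $e=(u,v)$ *internal* if $\tau(u),\tau(v)<1$ and $g_ud(e)g_v^{-1}\in\Lambda$. A copy of an internal edge has its tail in $O_u$ if and only if it has its head in $O_v$. No copy of any other edge has both ends in the union of the orbits. Now consider a walk of length less than 2 from $r^1$ to $r^g$. Its image in $G$ is a closed walk through $r$, so its vertices have $\tau<1$, and by (ii) its edges are internal. The walk therefore stays in the orbits, and $g\in\Lambda$. This proves the claim.

Thus (4.1) is defined by escapes with at most $2n$ edges, and it has a polynomial separation algorithm. The ellipsoid method gives an optimal $y$ and a basic optimal dual solution supported on inequalities returned by that algorithm (Grötschel, Lovász and Schrijver [1988, Sections 6.4 and 6.5]). The dual solution is the required packing.

For this $y$ and $0\le\theta<1$, let $A_\theta$ be the union of the $O_v$ with $\tau(v)\le\theta$. It is $\Lambda$-isolating. Choose $\theta$ uniformly at random, and put $\ell(v)=\max\{0,1-\tau(v)\}$. The expected number of copies of $e$ in $\delta(A_\theta)$ is $|\Lambda|$ times

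* $|\tau(u)-\tau(v)|$, if $e=(u,v)$ is internal;
* $\ell(u)+\ell(v)$, if $e=(u,v)$ is not internal;
* $\ell(v)$, if $e$ is the half-edge at $v$.

Each of these quantities is at most $y_e$. In the first case use the triangle inequality. In the second use (ii) if both terms are positive, and the triangle inequality if only one is. In the third use (iii).

So the mean of $f(A_\theta)$ is at most $|\Lambda|\rho$, whereas $f(A_\theta)\ge|\Lambda|\rho$ for every $\theta$ by Lemma 4. Since $A_\theta=A_0$ with positive probability, $f(A_0)=|\Lambda|\rho$. Take $U=\{v:\tau(v)=0\}$.

For the last assertion, form a graph on $U\cup\{\infty\}$. Keep the internal edges with both ends in $U$. For every other edge or half-edge, join each of its ends in $U$ to $\infty$. An edge arising from $e$ has capacity $|\Lambda|x_e$. The cut of $U'\subseteq U$ then has capacity $f(\bigcup_{v\in U'}O_v)$. Mark $v$ if $b_v|O_v|$ is odd, and mark $\infty$ if this is needed to make the number of marks even. We want a minimum cut with an odd number of marks on each side. The algorithm of Padberg and Rao [1982] finds one in polynomial time. ∎

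### Enlarging the Subgroup

The next lemma finds a new element of a larger group $\Lambda'$ without knowing $\Lambda'$.

**Lemma 6.** *Given the packing of Lemma 5, a polynomial procedure either stops or returns a label $g\notin\Lambda$, with the following guarantee. If $\Lambda'\supsetneq\Lambda$ is a finite subgroup and some $\Lambda'$-isolating set $S$ has $f(S)<|\Lambda|\rho$, then the procedure returns an element of $\Lambda'$.*

*Proof.* If $\rho=0$, stop. Otherwise give each escape the *mass* $\pi(W)\alpha_W/\rho$, so that the masses sum to 1. The *size* of a double coset $\Lambda g\Lambda\ne\Lambda$ is $|\Lambda g\Lambda|/|\Lambda|$. Its *score* is the total mass of the escapes whose labels it contains, divided by its size. The procedure is as follows.

1. If some double coset has score at least $1/M$, return a label from a double coset of highest score.
2. Otherwise take an escape of largest mass. Return its label, or stop if it is open.

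A double coset of score at least $1/M$ contains a label and has size at most $M$. The size of $\Lambda g\Lambda$ is the length of the orbit of $g\Lambda$ under left multiplication by $\Lambda$. For each label we enumerate this orbit, using the generators of $\Lambda$ and membership tests, and we abandon it if it exceeds $M$ cosets. Further membership tests give the scores of the surviving double cosets. So the procedure is polynomial.

Let $\Lambda'$ and $S$ be as stated, and put $N=|\Lambda'|/|\Lambda|$. By Lemma 4, the escapes that are open or have labels outside $\Lambda'$ have total mass at most

$$\frac{f(S)}{|\Lambda'|\rho}<\frac1N .$$

So every double coset outside $\Lambda'$ has score less than $1/N$. The double cosets in $\Lambda'\setminus\Lambda$ have total size $N-1$ and total mass greater than $(N-1)/N$. So one of them has score greater than $1/N$.

In case 1, the chosen double coset therefore lies in $\Lambda'$. In case 2 all scores are below $1/M$, and so $1/N<1/M$. The chosen escape has mass at least $1/M>1/N$. It must therefore have a label in $\Lambda'$. ∎

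### The Core of a Critical Set

It remains to see that some root leads to a critical set. Let $S$ be critical. Call a proper subset $Z$ of $S$ *light* if $f(Z)\le\mu$. The *core* $K$ of $S$ consists of the vertices of $S$ that lie in no light subset.

**Lemma 7.** *The core is nonempty. If $A$ meets $K$ and $f(A)\le\mu$, then $K\subseteq A$, and either $S\subseteq A$ or $f(A\cup S)<f(A)$.*

*Proof.* Light sets are even, because $S$ is critical. Cover $S\setminus K$ by light sets with the least possible total cardinality. If two of them, $Z$ and $Z'$, meet, then by (3.4) one of $Z\setminus Z'$ and $Z'\setminus Z$ is light. It can replace $Z$ or $Z'$ respectively, which is a contradiction. So the sets are disjoint and $S\setminus K$ is even. Hence $K$ is odd, and in particular nonempty.

Suppose that $A$ meets $K$, that $f(A)\le\mu$, and that $S\not\subseteq A$. The proper subset $A\cap S$ is not light, so $f(A\cap S)>\mu$. By (3.3),

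$$f(A\cup S)<f(A)\le\mu .$$

Thus $A\cup S$ is even, so $A\setminus S$ is odd and $f(A\setminus S)\ge\mu$. By (3.4) we get $f(S\setminus A)\le\mu$. So $S\setminus A$ is light, and $K\subseteq A$. ∎

**Theorem 2.** *Given an order oracle and a bound $2^\beta$ on the orders of finite subgroups, a vertex of $P$ maximizing $wx$ can be found in time polynomial in the input length and $\beta$. If $\Gamma$ is amenable, this vertex is the frequency of an average weight optimal $b$-matching.*

*Proof.* The inequalities (3.1) have polynomial encoding length. By the equivalence of separation and optimization (Grötschel, Lovász and Schrijver [1988]), it suffices to separate a rational $x$ from $P$. Check (3.1a) and (3.1b) directly. Then, for each $r\in V$, start with $\Lambda=\Gamma_r$ and repeat these steps.

1. Apply Lemma 5, and record a best odd union of the orbits $O_v$, if there is one.
2. Apply Lemma 6. If it returns $g$ and $\langle\Lambda,g\rangle$ is finite, replace $\Lambda$ by this group. Otherwise go to the next root.

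Each repetition at least doubles $|\Lambda|$, so there are at most $\beta+1$ repetitions per root. Each new generator is a word of length at most $2n$ in the input elements. The running time is therefore polynomial.

We claim that if odd sets exist, then some recorded set has $f=\mu$. Let $S$ be critical with core $K$. After a translation, $r^1\in K$ for some $r\in V$. Let $\Lambda^*$ be the stabilizer of $S$. Lemma 2 gives $\{h:r^h\in S\}=\Lambda^*$. Thus $\Lambda^*$ is finite, it contains $\Gamma_r$, and $S$ is $\Lambda^*$-isolating. The core is invariant under $\Lambda^*$, so it contains $r^h$ for all $h\in\Lambda^*$.

Consider the run with root $r$, and suppose that $\Lambda\subsetneq\Lambda^*$. The set $A$ of Lemma 5 contains $r^1$ but not all of $K$. By Lemma 7,

$$|\Lambda|\rho=f(A)>\mu=f(S).$$

So Lemma 6 returns an element of $\Lambda^*\setminus\Lambda$. The run therefore reaches $\Lambda=\Lambda^*$.

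At that point $S$ and $A\cup S$ are both $\Lambda$-isolating. Lemma 4 gives $f(A)\le f(S)=\mu$ and $f(A)\le f(A\cup S)$. By Lemma 7, $S\subseteq A$. Since $S$ is $\Lambda$-invariant, it is a union of orbits $O_v$. This proves the claim.

If no recorded set has $f<1$, then $x\in P$ by Lemma 3. If a recorded set $A'$ has $f(A')<1$, return the inequality $\hat x(\gamma(A'))\le(b(A')-1)/2$. It is violated by $x$ and, by Lemma 3, valid for $P$. Its left side is $|\Lambda|$ times the sum of $x_e$ over the internal edges between the chosen orbits, so it can be written down in polynomial time. ∎

**Corollary 2.** *Suppose that $\Gamma$ is a finitely generated abelian group given by an integer relation matrix, or a finite permutation group given by generators. Then the maximum average weight of a $b$-matching, and the frequency of an optimal one, can be computed in polynomial time.*

*Proof.* These groups are amenable, and their finite subgroups have orders of polynomial bit length. Orders of subgroups can be computed in polynomial time, by Kannan and Bachem [1979] in the first case and by Furst, Hopcroft and Luks [1980] in the second. ∎

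## 5. Rounding Yields Optimal $b$-Matchings in Every Dimension

In this section $\Gamma=\mathbb Z^k$, and $D\ge1$ is an integer bounding the absolute values of all coordinates of all distances. We construct an optimal $b$-matching explicitly, without the ellipsoid method.

### Q-Solutions

For a closed walk $W$ of $G$, let $\chi_W(e)$ count its traversals of $e$. The walk is odd or even according to its length. A *Q-solution* is a vector $x$ with $\deg_x\le b$, together with a representation

$$x=z+\tfrac12\sum_i\chi_{W_i},$$

where $z$ is a nonnegative integer vector and the $W_i$ are odd aneutral closed walks. It is *reduced* if the walks are vertex disjoint and none of them passes through any vertex or edge more than twice. Orlin's Q-matchings correspond to the case in which $b\equiv1$ and the walks are disjoint circuits.

**Lemma 8.** *Every Q-solution can be turned into a reduced one of no smaller weight, in a number of steps polynomial in the total length of its walks.*

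*Proof.* The edges in odd positions of an even closed walk $W$ give each vertex the same degree as $\frac12\chi_W$ does, and so do the edges in even positions. To *absorb* $W$ is to delete $\frac12\chi_W$ and add the heavier of these two multisets to $z$. Apply the following operations for as long as possible.

(a) If two walks meet, concatenate them and absorb the result.

(b) If a walk, read cyclically, traverses an edge and at once returns along it, remove and absorb these two steps.

(c) If a walk passes through a vertex three times, split it there into three nonempty closed walks. If one of them is odd and aneutral, keep it and absorb the concatenation of the other two. Otherwise one of them is even and aneutral. Exactly one of the other two is then odd, and it is neutral. Keep the concatenation of the even aneutral piece and the odd piece, and absorb the third.

Each operation gives a Q-solution with shorter total length. At the end the walks are disjoint and pass through each vertex at most twice. By (b), one passage through a vertex uses a given nonloop edge at most once. Each traversal of a loop is followed by its own passage. Hence every edge is used at most twice. ∎

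**Lemma 9.** *A reduced Q-solution $x$ is the frequency of a $b$-matching $\xi$ with*

$$\deg_\xi(v^p)=\deg_x(v)\quad\text{and}\quad|\xi(e^p)-x_e|\le1\qquad\text{for all }v,e,p .$$

*This $b$-matching is invariant under $T\mathbb Z^k$ for a power of two $T\le4nD$. Each entry $\xi(e^p)$ can be computed in polynomial time.*

*Proof.* Start with $z_e$ on every copy of $e$. Let $W$ be one of the walks, with a fixed initial vertex $v_0$ and distance $s\ne0$. Choose a coordinate $s_i\ne0$, and write it as $2^a$ times an odd number. Define

$$\varphi(p)=\lfloor p_i/2^a\rfloor\bmod2 .$$

Then $\varphi(p+s)=1-\varphi(p)$. For every $p\in\mathbb Z^k$, let $W^p$ be the lift of $W$ from $v_0^p$ to $v_0^{p+s}$. Add one unit to the $j$th edge of $W^p$ whenever $j\equiv\varphi(p)\pmod2$. Do this for each walk.

Of two consecutive edges of $W^p$, exactly one receives a unit. Because $W$ is odd, the same is true of the last edge of $W^p$ and the first edge of $W^{p+s}$. So each passage of $W$ through $v$ adds exactly one to the degree of every copy of $v$. This gives the stated degrees.

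Each traversal of $e$ adds 0 or 1 to every copy of $e$, and it adds 1 to half of the copies in each period. There are at most two traversals. This gives both the frequency and the bound $|\xi(e^p)-x_e|\le1$.

Finally, $W$ has at most $2n$ edges, so the period $2^{a+1}$ of $\varphi$ is at most $4nD$. Let $T$ be the largest of these periods, or 1 if there are no walks. ∎

We now use the theorem of Orlin [1983b], as quoted in the proof of Theorem 1 of Orlin [1983a]. *If $\Gamma=\mathbb Z$ and $b\equiv1$, then the maximum of $wx$ over $P$ is attained at a Q-matching, and one can be found with a number of arithmetic operations polynomial in the size of the graph.*

**Lemma 10.** *The maximum weight of a Q-solution is $\max\{wx:x\in P\}$. An optimal Q-solution can be found with a number of arithmetic operations polynomial in $m$, $k$ and $\sum_vb_v$.*

*Proof.* By Lemmas 8 and 9 and Theorem 1, no Q-solution exceeds the maximum over $P$.

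For the converse we split vertices in the manner of Tutte [1954]. Replace each $v$ by $b_v$ clones of capacity one. Replace each $e=(u,v)$ by edges from all clones of $u$ to all clones of $v$, with the same weight and distance. Let $G'$ be the resulting graph, $n'=\sum_vb_v$, and $P'$ the polytope of $G'$.

A $b$-matching of $G^\Gamma$ gives a matching of $(G')^\Gamma$ with the same weight in every period: assign the units at each vertex to distinct clones. By Theorem 1, the maximum over $P$ is at most the maximum over $P'$.

Replace each distance $s$ in $G'$ by the integer $\sum_is_i(2n'D+1)^{i-1}$. The distance of a circuit has coordinates of absolute value at most $n'D$. So the neutral circuits remain the same, and $P'$ is unchanged. Orlin's theorem gives a Q-matching that is optimal over $P'$. Identifying the clones turns it into a Q-solution of $G$ of the same weight. ∎

### Large Capacities

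We remove the dependence on $\sum_vb_v$ by a proximity argument. For finite graphs this strategy is due to Anstee [1987]. Let $x^0$ maximize $wx$ subject only to $x\ge0$ and $\deg_x\le b$.

**Lemma 11.** *Some optimal Q-solution $x$, with integer part $z$, satisfies $x_e-z_e\le1$ and $|x_e-x^0_e|<4m$ for all $e$.*

*Proof.* By Lemma 8 there are optimal Q-solutions with $x-z\le1$. Among them choose one that minimizes $\|x-x^0\|_1$.

Append the slacks of the degree constraints to $x$ and to $x^0$. Their difference lies in the kernel of the matrix formed by the undirected incidence matrix of $G$ and an identity matrix. This kernel has dimension $m$. So the difference is a sum of at most $m$ terms $\lambda_jq_j$, where $\lambda_j>0$ and $q_j$ is a kernel vector of minimal support that conforms in sign to the difference.

The minimal supports for this matrix are well known. Each is an even circuit, or else two objects, each an odd circuit or a slack column, joined by a possibly trivial path. We may therefore scale each $q_j$ to have entries in $\{0,\pm1,\pm2\}$.

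Suppose that some $\lambda_j\ge2$, and let $q\neq0$ be the restriction of $q_j$ to $E$. By sign conformity, both $x^0+q$ and $x-q$ are nonnegative and satisfy the degree constraints. The optimality of $x^0$ gives $wq\le0$. Wherever $q_e>0$ we have

$$z_e\ge x_e-1\ge2q_e-1\ge q_e .$$

So replacing $z$ by $z-q$, with the same walks, gives an optimal Q-solution closer to $x^0$. This is a contradiction. Hence all $\lambda_j<2$, and the bound follows. ∎

**Theorem 3.** *Let $\Gamma=\mathbb Z^k$, with $k$ part of the input. A reduced Q-solution $x$ maximizing $wx$ over $P$ can be found in strongly polynomial time, where halving an integer with rounding counts as an arithmetic operation. It induces an average weight optimal $b$-matching $\xi$ with $|\xi(e^p)-x_e|\le1$ for all $e$ and $p$. This $b$-matching is invariant under $T\mathbb Z^k$ for a power of two $T\le4nD$, and each of its entries is computable in polynomial time.*

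*Proof.* A half-integral $x^0$ is obtained from one transportation problem on the bipartite double of $G$. That problem is solvable in strongly polynomial time (Tardos [1985]). Put

$$z^0_e=\max\{0,\lfloor x^0_e\rfloor-4m\},\qquad b'_v=\min\{\,b_v-\deg_{z^0}(v),\ (8m+1)\deg_G(v)\,\},$$

where $\deg_G$ is the ordinary degree in $G$.

The Q-solution of Lemma 11 satisfies $z\ge z^0$ and $x-z^0\le8m+1$. Subtracting $z^0$ from it therefore gives a Q-solution for the capacities $b'$. Conversely, adding $z^0$ to any Q-solution for $b'$ gives one for $b$.

Since $\sum_vb'_v=O(m^2)$, Lemma 10 finds an optimal Q-solution for $b'$ in strongly polynomial time. Add $z^0$, and apply Lemmas 8 and 9. The resulting $b$-matching is average weight optimal by Theorem 1. ∎

## 6. Remarks on the Method

### The Form of the Rounding

For $b\equiv1$, Orlin's rounding changes only the fractional entries. For general $b$ this is impossible, already when $k=1$.

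Take a triangle on $u,a,a'$ and an edge $(u,v)$, all of distance 0, and two edges $(v,v')$ of distances 0 and 1. Let $b_u=b_v=2$, let the other capacities be 1, and let all weights be 1. The closed walk $u,a,a',u,v,v',v,u$, which uses both edges $(v,v')$, is odd and aneutral. It gives a Q-solution of weight $7/2$ that saturates every vertex and is therefore optimal.

Every point of $P$ of weight $7/2$ saturates $v'$ and $v$, and so has $x_{uv}=1$. But if every copy of $(u,v)$ has value 1, then each triangle carries at most one unit, as does each copy of $v'$. The average weight is then at most 3. Thus an integral entry must be changed, and the constant 1 in Theorem 3 is best possible.

### The Period

The bound $4nD$ is best possible up to a constant factor. Take $k=1$, $b\equiv1$, $w\equiv1$, and a directed circuit on $n\ge3$ vertices, where $n-1$ and $D$ are powers of two. Give one edge distance 0 and all others distance $D$.

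An optimal periodic matching is perfect, so it alternates along each infinite path. Translation by any odd multiple of $(n-1)D$ exchanges matched and unmatched edges. Hence every period is divisible by $2(n-1)D$.

For general amenable groups there may be no periodic optimum. In the solvable group $\langle a,c\mid cac^{-1}=a^2\rangle$, take one vertex of capacity 1 with trivial group, and one loop of distance $a$ and weight 1. The optimum is $1/2$. In every finite quotient $a$ is conjugate to its square, so it has some odd order $N$. A matching pulled back from that quotient has frequency at most $(N-1)/(2N)$.

### Exact Degrees and Edge Capacities

Suppose that all copies of the vertices in a set $R\subseteq V$ must be saturated. The proof of Theorem 1 preserves tight inequalities in both directions. So that theorem holds for the face of $P$ on which (3.1b) is tight for all $v\in R$. In particular the problem is feasible exactly when this face is nonempty. The algorithm of Theorem 2 optimizes over the face or finds it empty.

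For $\mathbb Z^k$, add $L\sum_{v\in R}\deg_x(v)$ to the objective, where $L>2\max_vb_v\sum_e|w_e|$. Q-solutions are half-integral, so Theorem 3 returns a point of the face whenever the face is nonempty. Lemma 9 preserves its degrees.

An upper bound $c_e$ on every copy of $e$ is handled by the usual subdivision. Replace $e$ by a path of three edges. The two new vertices have trivial groups and capacity $c_e$, and they belong to $R$. One outer edge carries the distance and weight of $e$, and the other two edges have trivial distance and weight zero. Thus the algorithms also cover perfect matchings and subgraphs with prescribed degrees.

### What Remains Open

For groups with torsion, Theorem 2 gives the frequency of an optimal solution but no efficient rule for its individual entries. We do not know whether such a rule always exists, or whether the ellipsoid method can be avoided.

## 7. Applications

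### Perfect Matchings of Periodic Graphs

Take $b\equiv1$ and $R=V$. One can then decide in polynomial time whether a $\mathbb Z^k$-periodic graph has a perfect matching. If it has one, it has one whose period in each coordinate is a power of two not exceeding $4nD$, and such a matching can be chosen with maximum average weight. This extends the algorithm of the MIT–ULB CompGeom Group [2025] to nonbipartite graphs and to weights. Their stronger conclusion, that period one suffices, fails without bipartiteness, as the circuits of Section 6 show.

### Cyclic Schedules and Symmetric Finite Graphs

Orlin's motivating example pairs workers over an infinite sequence of days. If the roster must repeat after exactly $N$ days, the group is $\mathbb Z/N\mathbb Z$. For odd $N$ the answer can differ from the infinite horizon answer. One vertex of capacity 1 with a loop of distance 1 already has optimal frequency $(N-1)/(2N)$. Corollary 2 finds the exact optimum in time polynomial in $\log N$ and the size of the data for one day.

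More generally, if $\Gamma$ is finite and $x$ is the vertex found in Theorem 2, then the maximum weight of a $b$-matching is exactly $|\Gamma|\,wx$. Some optimal solution places $|\Gamma|x_e$ units on the copies of each edge $e$. For a graph specified by a permutation group, its vertex stabilizers and representatives of its edge orbits, these numbers can be computed in polynomial time without listing the vertices.
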